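\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf The Exact Rate of Projected Primal-Dual Dynamics for Strongly Monotone Variational Inequalities with Linear Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs a globally exponentially stable projected primal-dual dynamics for strongly monotone Lipschitz variational inequalities over $\{Ax\le b\}$, where $A$ has full row rank. The operator need not be a gradient. The vector field uses one operator evaluation and $r$ projections onto the nonnegative orthant, for any chosen $r$. The analysis rests on a Riemannian metric that moves with each projection, and on an extrapolation with a complex coefficient. We give the linear rate of the Euler discretization in closed form. For $r$ up to an explicit threshold, no deterministic method with the same number of evaluations and matrix products has a better rate, even by a constant in the exponent. Above the threshold the exponent is within a factor $\sqrt3$ of optimal. For gradient operators with condition number at least four, a second tuning is accelerated and exactly optimal for every $r$.
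\end{abstract}

\section{INTRODUCTION}
Primal-dual dynamics solve a constrained problem by letting the decision variable and the multipliers evolve together. They go back to \cite{arrow}, and they suit network optimization and games because they avoid projecting onto the feasible set. A basic question is how fast they can converge under linear inequality constraints.

Two lines of work address it. In continuous time, global exponential stability for a smooth strongly convex objective and a full row rank matrix was proved with augmented Lagrangians in \cite{quli,dhingra}; see \cite{tang,multi,sppid,fb} for extensions and for the role of the rank condition. Bansode, Chinde, Wagh, Pasumarthy and Singh \cite{source} took a geometric route. Their main theorem states that a projected natural gradient flow $\dot z=\beta\{P[z-\alpha G_r(z)]-z\}$ is globally exponentially stable, and their simulations show that scaling the connection of the metric speeds it up. The projection $P$ is taken in a non-diagonal metric, so it is in general a quadratic program. The attainable speed is not determined.

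In discrete time, accelerated methods covering inequality constraints are given in \cite{zhu,ligrigas,apapc}, with lower bounds in \cite{zhu,ligrigas}. These results concern the order of the complexity, and leave the constant in the exponent open. For equality constraints, polynomial preconditioning trades matrix products against gradient evaluations \cite{salim,np}. It does not apply to inequalities, because multiplying $Ax\le b$ by a matrix changes the feasible set. The exact optimal rate is known for unconstrained minimization \cite{tmm,drori}, and when exact projections onto the feasible set are available \cite{proxitem}. All these results concern gradients. For games, linear convergence under full row rank equality constraints is shown in \cite{bianchi}.

We strengthen the main theorem of \cite{source} in three ways. The gradient is replaced by any $\mu$-strongly monotone, $\ell$-Lipschitz operator $F$. Every projection is a componentwise positive part. Finally, the rate is matched by a lower bound. If $q_1I\le AA^\top\le q_2I$, our factor per evaluation of $F$ and $r$ products with each of $A$ and $A^\top$ is
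\begin{equation}\label{rho}
\rho=\frac{1-\delta T}{1+\delta T},\qquad T=\min\{T_r,\bar T\},
\end{equation}
where $T_r=\tanh(r\artanh\sqrt{q_1/q_2})$, and $\delta,\bar T$ are the functions of $\mu/\ell$ given in \eqref{parM} and \eqref{parG}. With $\kappa=\ell/\mu$ and $\kappa_A=q_2/q_1$, this has the following consequences.
\begin{itemize}
\item For general $F$, the factor $\rho$ is optimal among deterministic methods whenever $T_r\le\bar T$. This includes $r=1$, $\kappa_A\ge3$, where $\rho\approx1-1/(\kappa\sqrt{\kappa_A})$ for large $\kappa$. For large $\kappa_A$, the choice $r\approx0.66\sqrt{\kappa_A}$ gives $\rho\approx1-1/(\sqrt3\kappa)$.
\item For $F=\nabla f$ and $\kappa\ge4$, the factor is optimal for every $r$. It equals the unconstrained optimum $1-1/\sqrt\kappa$ once $T_r\ge\bar T$, that is, from $r\approx0.55\sqrt{\kappa_A}$ on when $\kappa,\kappa_A$ are large.
\end{itemize}
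We know of no published result that identifies the optimal factor for this problem in either case.

The idea of scaling the connection of a primal-dual metric comes from \cite{source}; here the scale changes at every projection. The cycle is modeled on Peaceman--Rachford splitting, whose factor \cite{giselsson} is the formal case $T=1$ of \eqref{rho}, and the projection step is a relative of the Chambolle--Pock step \cite{cp}. For gradients, our extrapolation uses the weighted off-by-one Zames--Falb inequality of \cite{lrp}, as does \cite{tmm}. For general operators it reuses the previous evaluation, as in \cite{popov,frb}. A different use of complex momentum in games appears in \cite{lorraine}. The lower bound refines the chain constructions of \cite{scaman,salim} and uses the resisting oracle of \cite{ny}.

\subsection*{Notations}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{a}_E^2=a^\top Ea$, and $[\cdot]_+$ for the componentwise positive part. A tilde denotes the deviation of a variable from its equilibrium value. A real matrix with two columns acts blockwise on $\R^n\times\R^n$. The letter $C$ denotes positive constants that depend only on $\mu,\ell,q_1,q_2,r$.

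\section{Problem Formulation}
Let $X=\{x\in\R^n: Ax\le b\}$ with $A\in\R^{m\times n}$. We seek $x^*\in X$ such that
\begin{equation}\label{vi}
F(x^*)^\top(x-x^*)\ge0\quad\forall x\in X .
\end{equation}
For $F=\nabla f$ this is the minimization of $f$ over $X$.
\begin{assumption}\label{a1}
$F:\R^n\to\R^n$ is $\ell$-Lipschitz, and $(F(x)-F(x'))^\top(x-x')\ge\mu\norm{x-x'}^2$ for all $x,x'$, where $0<\mu<\ell$.
\end{assumption}
\begin{assumption}\label{a2}
$q_1I\le AA^\top\le q_2I$, where $0<q_1<q_2$.
\end{assumption}

By Proposition \ref{standard} in the Appendix, $x^*$ and its multiplier $\lambda^*$ are unique, and for every $\epsilon>0$,
\begin{equation}\label{kkt}
F(x^*)+A^\top\lambda^*=0,\quad \lambda^*=[\lambda^*+\epsilon(Ax^*-b)]_+ .
\end{equation}

We treat two cases together. The \emph{monotone case} (M) assumes nothing further, and we set
\begin{equation}\label{parM}
\alpha=\tfrac12\arcsin\tfrac\mu\ell,\quad\delta=\tan\alpha,\quad\bar T=\tan\big(\tfrac\pi6+\tfrac\alpha3\big).
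\end{equation}
The \emph{gradient case} (G) assumes $F=\nabla f$ and $\ell\ge4\mu$; the inequality can always be arranged by enlarging $\ell$. There we set
\begin{equation}\label{parG}
\delta=\sqrt{\mu/\ell},\qquad\bar T=1/(2-\delta).
\end{equation}
Dividing $F$ by a positive constant only rescales $\lambda^*$. We therefore normalize to $\ell=1$, $\mu=2\delta/(1+\delta^2)$ in case (M), and to $\mu=\delta$, $\ell=1/\delta$ in case (G).

Fix an integer $r\ge1$ and define $T,\rho\in(0,1)$ by \eqref{rho}. If $T<T_r$, we decrease $q_1$ until $T_r=T$. This preserves Assumption \ref{a2}, and it stays in force until Section \ref{opt}. Put
\begin{gather*}
s=\artanh\sqrt{q_1/q_2},\qquad\sigma=\sqrt{q_1q_2},\\
\varphi_j=\artanh\delta+(r-2j)s,\qquad 0\le j\le r,\\
k_j=\tanh\varphi_j,\qquad h_j=1/\cosh\varphi_j ,
\end{gather*}
and $t_j=h_j/h_{j+1}$ for $j<r$. Since $\tanh rs=T$,
\begin{equation}\label{ends}
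k_0=\frac{\delta+T}{1+\delta T},\quad k_r=\frac{\delta-T}{1-\delta T},\quad\prod_{j<r}t_j=\frac{h_0}{h_r}=\rho .
\end{equation}

We describe the graph of $F$ in the coordinates
\[
\zeta(x)=(u,v)=\big(x-\delta F(x),\;F(x)-\delta x\big),
\]
and write $\mathcal G=\zeta(\R^n)$ and $\zeta^*=\zeta(x^*)$. Note that $u+\delta v=(1-\delta^2)x$.

The dynamics uses a $2\times2$ extrapolation matrix $\Gamma$. In case (G), let $g=\max\{T/\delta,\delta/T\}$. Take $\Gamma=\diag(g,1)$ if $T\ge\delta$, and $\Gamma=\diag(1,g)$ otherwise. In case (M), let $\tau=\arctan T$, $\chi=\tau-\alpha$, and
\begin{equation}\label{g}
g=\frac{e^{\ii\chi}\sin\vartheta}{\sin(\vartheta-\chi)},\qquad
\vartheta=\begin{cases}\frac\pi2-\chi,&\chi\ge0,\\-2\alpha-\chi,&\chi<0.\end{cases}
\end{equation}
Identify $(u,v)$ with $u+\ii v$, and let $\Gamma$ be multiplication by $g$. As $0<\alpha,\tau<\pi/4$, we have $\arg g=\chi$, so $(1-\ii T)g$ is a positive multiple of $1-\ii\delta$. Hence in both cases there is a $\gamma>0$ with
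\begin{equation}\label{expl}
[1\;\;T]\,\Gamma=\gamma\,[1\;\;\delta].
\end{equation}

The state is $z=(y,w,\xi,\eta)\in\R^n\times\R^{2n}\times\R^m\times\R^m$. The \emph{evaluation step} updates $(y,w)$ by
\begin{equation}\label{eval}
\begin{aligned}
x&=\frac{(1-\delta T)y+[1\;\;T](\Gamma-I)w}{\gamma(1-\delta^2)},\\
\omega&=(\omega_1,\omega_2)=\Gamma\zeta(x)-(\Gamma-I)w,\\
y^+&=\frac{\omega_1-T\omega_2}{1+\delta T},\qquad w^+=\zeta(x).
\end{aligned}
\end{equation}
The \emph{$j$th projection step} updates $(y,\xi,\eta)$. With $t=t_j$, $\xi'=\frac{1+t}2\xi$ and $\eta'=\frac{1-t}2\eta$, it reads
\begin{equation}\label{proj}
\begin{aligned}
y'&=y-A^\top(\xi'\tanh s+\eta'\coth s),\\
\lambda&=[p]_+,\qquad p=\xi'+\eta'+\sigma^{-1}(Ay'-b),\\
y^+&=y-(k_j-k_{j+1})A^\top\lambda,\\
\xi^+&=(1+t)\lambda-t\xi,\qquad\eta^+=(1-t)\lambda+t\eta .
\end{aligned}
\end{equation}
Let $\Phi$ be the cycle formed by the evaluation step followed by the projection steps $j=0,\dots,r-1$. Its outputs are the point $x(z)$ in \eqref{eval} and the last multiplier $\lambda(z)$. The proposed dynamics and its Euler discretization with step $1/\beta$ are
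\begin{align}
\dot z&=\beta\{\Phi(z)-z\},\qquad\beta>0,\label{flow}\\
z^{N+1}&=\Phi(z^N).\label{iter}
\end{align}
The maps $\Phi$, $x(\cdot)$ and $\lambda(\cdot)$ are $C$-Lipschitz, so \eqref{flow} has unique global solutions. If $A^\top\xi$ and $A^\top\eta$ are stored and updated from $A^\top\lambda$, one iteration of \eqref{iter} costs one evaluation of $F$ and $r$ products with each of $A$ and $A^\top$.

\subsection{Geometry and Stability of the Dynamics}
\subsubsection{A moving Riemannian metric}
For $|k|<1$ consider the metric
\[
R(k)=\begin{bmatrix}I&kA^\top\\kA&AA^\top\end{bmatrix}.
\]
The squared length of $(x,\lambda)$ is $\norm{x+kA^\top\lambda}^2+(1-k^2)\norm{A^\top\lambda}^2$, so $k$ scales the connection between the primal and dual directions. We split the second term using the positive semidefinite matrices
\[
E_1=\frac{q_1(q_2I-AA^\top)}{q_2-q_1},\qquad E_2=\frac{q_2(AA^\top-q_1I)}{q_2-q_1}.
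\]
Since $\cosh2s=\frac{q_2+q_1}{q_2-q_1}$ and $\sinh2s=\frac{2\sigma}{q_2-q_1}$, they satisfy $E_1+E_2=AA^\top$ and
\begin{equation}\label{Eid}
(\cosh2s+1)E_1+(\cosh2s-1)E_2=\sigma\sinh(2s)\,I.
\end{equation}
Let $y_j^*=x^*+k_jA^\top\lambda^*$ and
\[
V_j(z)=\norm{y-y_j^*}^2+h_j^2\big(\norm{\xi-\lambda^*}_{E_1}^2+\norm{\eta-\lambda^*}_{E_2}^2\big).
\]
If $\xi=\eta=\lambda$ and $y=x+k_jA^\top\lambda$, this is the squared $R(k_j)$-distance from $(x,\lambda)$ to the solution. One projection carries it from $R(k_j)$ to $R(k_{j+1})$ without increase.

\begin{lemma}\label{transport}
The $j$th projection step maps $(y_j^*,\lambda^*,\lambda^*)$ to $(y_{j+1}^*,\lambda^*,\lambda^*)$, with $\lambda=\lambda^*$. For every $z$, its result $z^+$ satisfies $V_{j+1}(z^+)\le V_j(z)$.
\end{lemma}
\begin{proof}
From $t=\cosh2s-k_j\sinh2s$ we get
\[
\tfrac{1+t}2\tanh s+\tfrac{1-t}2\coth s=k_j .
\]
So $y'=x^*$ at the stated point, and \eqref{kkt} gives the first claim.

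Write $h=h_j$, $h'=h_{j+1}$ and $\Delta=k_j-k_{j+1}=hh'\sinh2s$. We have
\begin{align*}
\sigma I-\tanh(s)AA^\top&=2E_1/\sinh2s,\\
\sigma I-\coth(s)AA^\top&=-2E_2/\sinh2s .
\end{align*}
Using $h't=h$, step \eqref{proj} in deviations becomes
\begin{align*}
\Delta\sigma\tilde p&=\Delta A\tilde y+h(h'+h)E_1\tilde\xi-h(h'-h)E_2\tilde\eta,\\
\tilde y^+&=\tilde y-\Delta A^\top\tilde\lambda,\\
h'\tilde\xi^+&=(h'+h)\tilde\lambda-h\tilde\xi,\qquad
h'\tilde\eta^+=(h'-h)\tilde\lambda+h\tilde\eta .
\end{align*}
Expanding the three squares in $V_{j+1}(z^+)$ gives
\begin{align*}
V_j(z)-V_{j+1}(z^+)={}&2\Delta\sigma\tilde\lambda^\top\tilde p\\
&-\big(\Delta^2+(h'+h)^2\big)\norm{\tilde\lambda}_{E_1}^2\\
&-\big(\Delta^2+(h'-h)^2\big)\norm{\tilde\lambda}_{E_2}^2 .
\end{align*}
The two coefficients equal
\[
2-2k_jk_{j+1}\pm2hh'=2hh'(\cosh2s\pm1).
\]
By \eqref{Eid}, the difference is therefore $2\Delta\sigma\,\tilde\lambda^\top(\tilde p-\tilde\lambda)$. This is nonnegative by the projection inequality \eqref{firm}.
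\end{proof}

\subsubsection{Monotonicity after extrapolation}
On $\mathcal G$ one has $\tilde u^\top\tilde v\ge0$. The pair $\omega$ in \eqref{eval} need not lie on $\mathcal G$, but we show that it obeys the same inequality up to terms that telescope. In case (M) this depends on the position of $g$ relative to the cone
\[
\mathcal K=\{ae^{\ii\phi}:a\ge0,\ -2\alpha\le\phi\le\pi/2\}.
\]

\begin{lemma}\label{cone}
Let $g_0=1-(1-\rho^2)g$. In case (G), $g_0\ge0$. In case (M), the numbers $g$, $g-1$, $g(g-1)$ and $g_0$ lie in $\mathcal K$. In both cases $\rho_1:=\norm{I-\Gamma^{-1}}<\rho$.
\end{lemma}
\begin{proof}
In case (G), $T\le\bar T$ gives $2T\le1+\delta T$, and also $2\delta\le1$. Hence
\[
(1-\rho^2)g=\frac{4\max\{T,\delta\}^2}{(1+\delta T)^2}\le1,
\]
and $\rho_1=1-1/g\le\rho^2$.

In case (M), $g-1=e^{\ii\vartheta}\sin\chi/\sin(\vartheta-\chi)$, and the real factor is nonnegative. The angles $\chi$, $\vartheta$ and $\chi+\vartheta$ all lie in $[-2\alpha,\pi/2]$, which settles the first three numbers. Moreover,
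\[
\rho=\frac{\cos(\alpha+\tau)}{\cos\chi},\quad1-\rho^2=\frac{\sin2\alpha\sin2\tau}{\cos^2\chi},\quad\rho_1=\frac{\sin\chi}{\sin\vartheta}.
\]

Suppose $\chi\ge0$. Then $|g|=\cos\chi/\cos2\chi$, $\im g_0\le0$, and
\begin{align*}
\frac{\im(e^{2\ii\alpha}g_0)}{\sin2\alpha}&=1-\frac{\sin2\tau\sin(\tau+\alpha)}{\cos\chi\cos2\chi}\\
&=\frac{\cos(3\tau-\alpha)\cos2\alpha}{\cos\chi\cos2\chi}\ge0,
\end{align*}
because $T\le\bar T$ means $3\tau-\alpha\le\pi/2$. So $g_0\in\mathcal K$. The inequality $\rho_1<\rho$ reads $\sin(\tau-\alpha)<\cos(\tau+\alpha)$, which holds since $\tau<\pi/4$.

Suppose $\chi<0$. Then $|g|=\sin(\alpha+\tau)/\sin2\tau$, $\im g_0\ge0$, and
\[
\re g_0=1-\sin2\alpha\,\frac{\sin(\alpha+\tau)}{\cos(\alpha-\tau)}=1-k_0\sin2\alpha\ge0 .
\]
So $g_0\in\mathcal K$. The inequality $\rho_1<\rho$ reads $\sin2(\alpha-\tau)<\sin2(\alpha+\tau)$, which holds since $\cos2\alpha\sin2\tau>0$.
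\end{proof}

Along \eqref{flow}, the memory $w$ averages past points of $\mathcal G$. We therefore state the inequality for averages.

\begin{proposition}\label{diss}
There are continuous functions $S\ge0$ on $\mathcal G$ and $D\ge0$ on $\mathcal G\times\mathcal G$, with $S(\zeta)\le C\norm{\tilde\zeta}^2$, $D$ symmetric and $D(\zeta,\zeta)=0$, such that the following holds. Let $P$ be a compactly supported probability measure on $\mathcal G$ with mean $w$, and put
\[
\bar S=\int S\,dP,\qquad\bar D=\frac12\iint D\,dP\,dP .
\]
Then for $\zeta\in\mathcal G$ and $\tilde\omega=\Gamma\zeta-(\Gamma-I)w-\zeta^*$,
\begin{equation}\label{key}
\tilde\omega_1^\top\tilde\omega_2\ge S(\zeta)-\rho^2\bar S+\int D(\zeta,\cdot)\,dP-\bar D .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Case (M).} Consider the complex quadratic form
\[
Q(u+\ii v)=\norm u^2-\norm v^2+2\ii\,u^\top v,
\]
which is the sum of the squares of the entries of $u+\ii v$. With $d=x-x'$ and $e=F(x)-F(x')$, expansion gives
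\begin{align*}
Q(\zeta(x)-\zeta(x'))={}&(1+\ii\delta)^2(\norm d^2-\norm e^2)\\
&+2\ii(1+\delta^2)(d^\top e-\mu\norm d^2).
\end{align*}
By Assumption \ref{a1}, this is a nonnegative combination of $e^{2\ii\alpha}$ and $\ii$. Hence
\begin{equation}\label{sector}
\im\big(aQ(\zeta-\zeta')\big)\ge0\qquad\forall a\in\mathcal K,\ \zeta,\zeta'\in\mathcal G .
\end{equation}
Define
\[
S(\zeta)=\tfrac12\im\big(gQ(\tilde\zeta)\big),\quad D(\zeta,\zeta')=\tfrac12\im\big(g(g-1)Q(\zeta-\zeta')\big).
\]
Both are nonnegative by Lemma \ref{cone}. Since $Q$ is a quadratic form,
\begin{align*}
Q(\tilde\omega)={}&gQ(\tilde\zeta)-(g-1)\int Q(\tilde\zeta')\,dP(\zeta')\\
&+g(g-1)\int Q(\zeta-\zeta')\,dP(\zeta')\\
&-\frac{(g-1)^2}2\iint Q(\zeta'-\zeta'')\,dP(\zeta')\,dP(\zeta'').
\end{align*}
In the second term write $g-1=\rho^2g-g_0$. In the last write $(g-1)^2=g(g-1)-(g-1)$. Take half the imaginary part, and apply \eqref{sector} with $a=g_0$ and $a=g-1$. This gives \eqref{key}.

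\emph{Case (G).} The function $f_1=\frac12\norm\cdot^2-\delta f$ is convex, and its gradient $u$ is $(1-\delta^2)$-Lipschitz. Its conjugate $f_1^c$ is thus $(1-\delta^2)^{-1}$-strongly convex, so
\[
\psi=\delta^{-1}\big((1-\delta^2)f_1^c-\tfrac12\norm\cdot^2\big)
\]
is convex. From $x\in\partial f_1^c(u)$ and $\delta v=(1-\delta^2)x-u$ we get $v\in\partial\psi(u)$, and hence $u\in\partial\psi^c(v)$, on $\mathcal G$. The functions
\begin{align*}
\Psi_1(\zeta)&=\psi(u)-\psi(u^*)-\tilde u^\top v^*,\\
\Psi_2(\zeta)&=\psi^c(v)-\psi^c(v^*)-\tilde v^\top u^*
\end{align*}
are nonnegative, and their sum is $\tilde u^\top\tilde v$. They are continuous on $\mathcal G$, since $f_1^c(u)=x^\top u-f_1(x)$.

Let $T\ge\delta$. For $\zeta'=(u',v')\in\mathcal G$, the subgradient inequality gives
\begin{align*}
(g\tilde u-(g-1)\tilde u')^\top\tilde v&=\tilde u^\top\tilde v+(g-1)(u-u')^\top\tilde v\\
&\ge g\Psi_1(\zeta)-(g-1)\Psi_1(\zeta').
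\end{align*}
Integrate over $\zeta'$ and use $g-1\le\rho^2g$. This gives \eqref{key} with $S=g\Psi_1$ and $D=0$. If $T<\delta$, exchange the roles of $u$ and $v$ and take $S=g\Psi_2$.
\end{proof}

\subsubsection{Exponential stability}
Let $z^*=(y_r^*,\zeta^*,\lambda^*,\lambda^*)$.

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, in case (M) or (G). Then $\Phi(z^*)=z^*$, $x(z^*)=x^*$ and $\lambda(z^*)=\lambda^*$. The dynamics \eqref{flow} is globally exponentially stable:
\begin{equation}\label{ges}
\norm{z(t)-z^*}\le Ce^{-\beta(1-\rho^2)t/2}\norm{z(0)-z^*}.
\end{equation}
For every $z^0$, the iteration \eqref{iter} satisfies
\begin{equation}\label{lin}
\norm{x(z^N)-x^*}+\norm{\lambda(z^N)-\lambda^*}\le C\rho^N\norm{z^0-z^*}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{kkt} and \eqref{ends},
\[
(1-\delta T)y_r^*=u^*+Tv^*,\qquad(1+\delta T)y_0^*=u^*-Tv^* .
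\]
With \eqref{expl}, the evaluation step at $z^*$ therefore gives $x=x^*$, $\omega=\zeta^*$ and $y^+=y_0^*$. Lemma \ref{transport} completes the first claim.

\emph{Estimates for one cycle.} Write $V=V_r$ and $c=4T/(1+\delta T)^2$. For any $z$, \eqref{expl} and \eqref{eval} give $\tilde\omega_1+T\tilde\omega_2=(1-\delta T)\tilde y$. Squaring yields
\begin{equation}\label{om}
T^2\norm{\tilde\omega}^2\le V(z)-2T\,\tilde\omega_1^\top\tilde\omega_2,
\end{equation}
and also $\norm{\tilde y^+}^2=\rho^2\norm{\tilde y}^2-c\,\tilde\omega_1^\top\tilde\omega_2$. As $h_0=\rho h_r$, the value of $V_0$ after the evaluation step is $\rho^2V(z)-c\,\tilde\omega_1^\top\tilde\omega_2$. By Lemma \ref{transport}, this value bounds each later $V_j$ in the cycle. In particular,
\begin{equation}\label{cyc}
V(\Phi(z))\le\rho^2V(z)-c\,\tilde\omega_1^\top\tilde\omega_2 .
\end{equation}
Put $\Theta=V(z)^{1/2}+\norm{\tilde\omega}$. In each projection step $\Delta A^\top\tilde\lambda=\tilde y-\tilde y^+$, so every multiplier of the cycle satisfies $\norm{\tilde\lambda}\le C\Theta$. Now use $\prod t_j=\rho$ and $w^+=\Gamma^{-1}\omega+(I-\Gamma^{-1})w$. The components of $\Phi(z)$ obey
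\begin{equation}\label{rest}
\begin{gathered}
\norm{\tilde w^+}\le\rho_1\norm{\tilde w}+C\Theta,\\
\norm{\tilde\xi^+}\le\rho\norm{\tilde\xi}+C\Theta,\qquad\norm{\tilde\eta^+}\le\rho\norm{\tilde\eta}+C\Theta .
\end{gathered}
\end{equation}

\emph{Discrete time.} For $N\ge1$ we have $w^N\in\mathcal G$. Let $W_N=V(z^N)+cS(w^N)$. Apply \eqref{key} with $P$ the point mass at $w^N$, for which $\bar D=0$. Then \eqref{cyc} gives $W_{N+1}\le\rho^2W_N$, and \eqref{om} gives $\Theta_N^2\le CW_N$. Since $W_1\le C\norm{\tilde z^0}^2$, we obtain $\Theta_N\le C\rho^N\norm{\tilde z^0}$. As $\rho_1<\rho$, \eqref{rest} gives the same bound for $\tilde w^N$. The output $x(z)$ is linear in $(y,w)$, so \eqref{lin} follows.

\emph{Continuous time.} Rescale time so that $\beta=1$. Put $\nu=(1-\rho^2)/2$ and $\varepsilon(t)=e^{-t}\norm{\tilde z(0)}$, and let $\zeta_t=\zeta(x(z(t)))$. Define probability measures $P_t$ on $\mathcal G$ by
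\[
\int\phi\,dP_t=e^{-t}\phi(\zeta^*)+\int_0^te^{t'-t}\phi(\zeta_{t'})\,dt' .
\]
The corresponding $\bar S$ and $\bar D$ vanish at $t=0$, and
\[
\dot{\bar S}=S(\zeta_t)-\bar S,\qquad\dot{\bar D}=\int D(\zeta_t,\cdot)\,dP_t-2\bar D .
\]
Since $\dot w=\zeta_t-w$, the state $w(t)$ differs from the mean of $P_t$ by $e^{-t}\tilde w(0)$. So \eqref{key} holds for the actual $\tilde\omega$ up to an error $e_1=C\varepsilon(\norm{\tilde\omega}+\varepsilon)$. This gives
\begin{align}
\tilde\omega_1^\top\tilde\omega_2&\ge-\bar S-\bar D-e_1,\label{low1}\\
\tilde\omega_1^\top\tilde\omega_2&\ge\dot{\bar S}+\dot{\bar D}+2\nu(\bar S+\bar D)-e_1 .\label{low2}
\end{align}
Let $W=V(z)+c(\bar S+\bar D)$. By \eqref{om} and \eqref{low1}, $\norm{\tilde\omega}\le C(W^{1/2}+\varepsilon)$. Convexity of $V$ gives $\dot V\le V(\Phi(z))-V(z)$. With \eqref{cyc} and \eqref{low2},
\[
\dot W\le-2\nu W+ce_1\le(e^{-t}-2\nu)W+Ce^{-t}\norm{\tilde z(0)}^2 .
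\]
As $2\nu<1$, Gr\"onwall's inequality gives $W\le Ce^{-2\nu t}\norm{\tilde z(0)}^2$. Hence $\norm{\tilde y}\le\Theta\le Ce^{-\nu t}\norm{\tilde z(0)}$. By \eqref{rest}, each $a\in\{\norm{\tilde w},\norm{\tilde\xi},\norm{\tilde\eta}\}$ satisfies $\dot a\le-(1-\rho)a+C\Theta$ almost everywhere. Since $1-\rho>\nu$, \eqref{ges} follows.
\end{proof}

\begin{remark}
The orthant enters only through \eqref{kkt} and \eqref{firm}. Theorem \ref{main} thus also holds for constraints $b-Ax\in K$, with $K$ a closed convex cone, if $[\cdot]_+$ is replaced by the projection onto the dual cone.
\end{remark}

\subsection{Optimality of the Rate}\label{opt}
The gain $\beta$ only rescales time, so rates must be compared per unit of computation. A \emph{method} is given $\mu,\ell,q_1,q_2,b$ and a starting point $(x_0,\lambda_0)$. It adaptively requests values of $F$ (and of $f$ in case (G)) and products with $A$ and $A^\top$, in any order. It may perform any deterministic computation, and it returns a point $\hat x$. Its \emph{error} is the supremum of
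\[
\norm{\hat x-x^*}\,/\,\norm{(x_0-x^*,\lambda_0-\lambda^*)}
\]
over all dimensions, starting points and problems of the case considered. From here on $q_1$ has its original value, and $s,\sigma$ are computed from it. Let
\[
\varrho(d)=\frac{1-\delta\tanh(ds)}{1+\delta\tanh(ds)},\qquad d\ge0 .
\]

\begin{proposition}\label{lower}
In either case, a method using at most $N$ evaluations and at most $M$ products with each of $A$ and $A^\top$ has error at least
\[
C^{-1}\max\Big\{\varrho\big(\tfrac M{N+1}\big)^{N+1},\ \varrho(1)^M\Big\}.
\]
\end{proposition}
\begin{proof}
\emph{A chain.} Define $B\in\R^{(M+1)\times(2M+2)}$ as follows. For $p=(p_0,\dots,p_M)$, the vector $B^\top p$ has first entry $\sqrt{\sigma/2}\,p_0$, then $M$ blocks, called links,
\[
\tfrac12\big(\sqrt{q_2}(p_{j-1}-p_j),\ \sqrt{q_1}(p_{j-1}+p_j)\big),\quad1\le j\le M,
\]
and last entry $\sqrt{\sigma/2}\,p_M$. The squared norm of link $j$ lies between $q_1$ and $q_2$ times $(p_{j-1}^2+p_j^2)/2$. Hence $q_1I\le BB^\top\le q_2I$.

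Let $J$ swap the two entries of every link and fix the two end entries. In $BJB^\top p$, link $j$ contributes $\sigma p_{j-1}/2$ to entry $j-1$ and $-\sigma p_j/2$ to entry $j$. The ends contribute $\sigma p_0/2$ and $\sigma p_M/2$. So, with $e_0$ the first unit vector,
\begin{equation}\label{flux}
BJB^\top p=\sigma p_0e_0 .
\end{equation}

\emph{An operator on the chain.} Split the links into consecutive groups of lengths $d_1,d_2,\dots$. On a group of length $d$, number the nodes $i=0,\dots,d$ and let $p$ be proportional to
\[
\cosh((d-2i)s)+\delta\sinh((d-2i)s).
\]
Choose the factors so that the values agree at shared nodes and $p_0=1$. Then $p_M=\prod_l\varrho(d_l)$.

Since $\sqrt{q_2}\sinh s=\sqrt{q_1}\cosh s$, the part of $B^\top p$ on the group is a multiple of $a+\delta Ja$. Here $a\in\R^{2d}$ has blocks $(\sinh\theta_i,\cosh\theta_i)$, with $\theta_i=(d-2i+1)s$ for $1\le i\le d$. Note that $a^\top Ja=\sum_i\sinh2\theta_i=0$. We choose a matrix $H_d$ with
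\[
H_d(Ja+\delta a)=a+\delta Ja .
\]
In case (G), let $H_da=a/\delta$ and $H_dJa=\delta Ja$, and let $H_d$ be the identity on the orthogonal complement. In case (M), the vectors $Ja+\delta a$ and $a+\delta Ja$ have equal length, and their angle has cosine $2\delta/(1+\delta^2)=\mu$. Let $H_d$ rotate each of $d$ mutually orthogonal planes by $\arccos\mu$, one of them being the plane of these two vectors.

In both cases $H=\diag(1,H_{d_1},H_{d_2},\dots,1)$ satisfies Assumption \ref{a1}, and it is symmetric in case (G). By construction and \eqref{flux}, the vector $\bar x=-JB^\top p$ satisfies
\[
H\bar x+B^\top p=0,\qquad B\bar x=-\sigma e_0 .
\]
Thus $\bar x^\top H\bar x=\sigma$, and $q_1\norm p^2\le\norm{\bar x}^2\le\sigma/\mu$.

\emph{An inequality constrained problem.} Let $m=5M+2N+6$, and write $x=(x',x'')\in\R^m\times\R^m$. Let $U\in\R^{m\times(M+1)}$ and $Z\in\R^{m\times(2M+2)}$ have orthonormal columns, with $U^\top\mathbf 1=0$. Put $x_0=0$, $\lambda_0=\sqrt{\sigma/(\mu q_1)}\,\mathbf 1$, and
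\begin{align*}
A&=\big[\sqrt{q_1}(I-UU^\top)\;\;\;UBZ^\top\big],\qquad b=-\sigma Ue_0,\\
F(x)&=\big(x'-\sqrt{q_1}\lambda_0,\ x''+Z(H-I)Z^\top x''\big).
\end{align*}
Both assumptions hold. The pair $x^*=(0,Z\bar x)$, $\lambda^*=\lambda_0+Up$ satisfies $Ax^*=b$, $F(x^*)+A^\top\lambda^*=0$ and $\lambda^*\ge0$. It is therefore the solution, and its distance from $(x_0,\lambda_0)$ is at most $C$.

\emph{A resisting oracle.} We choose $U$, $Z$ and the groups while the method runs. Each new column is taken orthogonal to $\mathbf 1$, to the earlier columns of its matrix, and to all vectors of $\R^m$ submitted so far. The halves $x'$ and $x''$ count as separate vectors. The value of $m$ leaves room for this.

Initially fix the first columns of $U$ and $Z$. On receiving the $j$th request for a product with $A^\top$, fix the column of $U$ for node $j$ and the two columns of $Z$ for link $j$. On receiving a request for $F$, close the current group at the last fixed link, unless that group is empty.

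The answers do not depend on later choices:
\begin{itemize}
\item In the $j$th product with $A^\top$, the vector $U^\top\lambda$ is supported on nodes $0,\dots,j-1$. The matrix $B^\top$ maps these to the first entry and links $1,\dots,j$.
\item In a request for $A$ or $F$ made after $j$ such products, $Z^\top x''$ is supported on the first entry and links $1,\dots,j$, and $U^\top x'$ on nodes $0,\dots,j$. The matrix $B$ maps the former support into the latter, and in a request for $F$ the matrix $H$ acts through closed groups only.
\end{itemize}

When the method stops, add dummy requests until $j=M$ and close the last group. Choose the last column of $Z$ orthogonal also to $\hat x''$. Then
\[
\norm{\hat x-x^*}\ge\sqrt{\sigma/2}\,p_M=\sqrt{\sigma/2}\,\prod\nolimits_l\varrho(d_l),
\]
with at most $N+1$ groups of total length $M$. Finally, $\varrho(0)=1$, and
\[
(\ln\varrho)'(d)=\frac{-2\delta s}{1+(1-\delta^2)\sinh^2(ds)}
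\]
is negative and increasing. So $\ln\varrho$ is decreasing and convex. Jensen's inequality, with empty groups added, gives the first bound. The second follows from $\varrho(d)\ge\varrho(1)^d$ for $d\ge1$.
\end{proof}

\begin{theorem}\label{exact}
Let $\mathcal E_N$ be the infimum of the errors of methods that use at most $N$ evaluations and at most $rN$ products with each of $A$ and $A^\top$. In case (M) with $T_r\le\bar T$, and in case (G) for every $r$,
\[
C^{-1}\rho^N\le\mathcal E_N\le C\rho^N\qquad\forall N\ge1 .
\]
In case (M) with $T_r>\bar T$, one has $C^{-1}\rho^{\sqrt3N}\le\mathcal E_N\le C\rho^N$. The upper bounds are attained by \eqref{iter}.
\end{theorem}
\begin{proof}
Forming $z^0=(x_0+k_rA^\top\lambda_0,\zeta(x_0),\lambda_0,\lambda_0)$ costs one evaluation and one product. Run $N-1$ cycles and return $x(z^{N-1})$. Then \eqref{lin} gives the upper bounds.

Proposition \ref{lower} with $M=rN$ gives $\mathcal E_N\ge C^{-1}\varrho(r)^N$. If $T_r\le\bar T$, then $\varrho(r)=\rho$ and we are done. So let $T_r>\bar T$.

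In case (G), $\rho=1-\delta$. Take any unconstrained problem, add $x_{n+1}^2/2$ to its objective, and impose $\sqrt{q_1}\,x_{n+1}\le0$. Start from $x_{n+1}=\lambda=0$. Matrix products then carry no information, and Theorem \ref{dt} gives the lower bound.

In case (M), put $a=\pi/4-\alpha$. Then $\rho=2\sin(2a/3)$ and $\varrho(r)\ge(1-\delta)/(1+\delta)=\tan a$. On $[0,\pi/4]$ we have $\sqrt3\tan(2a/3)\le\sin2a$, since the left side is convex, the right side is concave, and they agree at both ends. This says that
\[
\ln\tan a-\sqrt3\ln\big(2\sin(2a/3)\big)
\]
is nonincreasing in $a$. It vanishes at $\pi/4$, so $\tan a\ge\rho^{\sqrt3}$.
\end{proof}

\begin{remark}
If $T_1\le\bar T$, the second bound in Proposition \ref{lower} shows that $r=1$ gives the best possible rate per matrix product, however many evaluations of $F$ are allowed.
\end{remark}

\section{Numerical Examples}
The values in this section come from the formulas above, not from simulation.

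The first example is case (G) with $\mu=q_1=\frac12$, $\ell=q_2=2$ and $r=1$. Then $\Gamma=I$, $x=y$ and $\rho=0.6$. With $\hat y=y-0.8F(y)$, one cycle is
\begin{gather*}
\lambda=\big[0.8\xi+0.2\eta+A\big(\hat y-0.4A^\top(\xi+\eta)\big)-b\big]_+,\\
y^+=\hat y-0.8A^\top\lambda,\\
\xi^+=1.6\lambda-0.6\xi,\qquad\eta^+=0.4\lambda+0.6\eta .
\end{gather*}
Take $n=m=1$, $F(x)=2x$, $A=1/\sqrt2$ and $b<0$. Near the solution, $(A\tilde y,\tilde\xi)$ is multiplied in each cycle by
\[
\begin{bmatrix}-0.36&-0.24\\-0.96&0.36\end{bmatrix},
\]
whose eigenvalues are $\pm0.6=\pm\rho$.

The second example has $\ell/\mu=q_2/q_1=100$. The table lists $100(1-\rho)$.
\begin{center}
\begin{tabular}{c|ccccc}
$r$&1&2&4&6&7\\\hline
(M)&0.100&0.198&0.380&0.537&0.578\\
(G)&1.98&3.88&7.34&10&10
\end{tabular}
\end{center}
Theorem \ref{exact} shows that every entry is optimal, except possibly the last one in row (M). In case (G), six orthant projections per gradient already give the optimal rate of unconstrained minimization.

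\section{Conclusions and discussion}
We gave an explicit projected primal-dual dynamics that is globally exponentially stable for strongly monotone variational inequalities with linear inequality constraints. The moving metric does for inequalities what polynomial preconditioning does for equalities, and the complex extrapolation removes the need for a potential. The discretization attains the minimax linear rate in the ranges of Theorem \ref{exact}.

We have not determined the exact rate in two ranges. One is general operators with $T_r>\bar T$, where the exponent is known within a factor $\sqrt3$. The other is gradients with $\ell<4\mu$, where Theorem \ref{main} applies after enlarging $\ell$. The construction also keeps the rank assumption of \cite{source}, requires Assumption \ref{a1} on all of $\R^n$, and uses the constants $\mu,\ell,q_1,q_2$.

\section*{Appendix}
The following published results are used above.

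\begin{proposition}(Variational inequalities and projections, \cite{fp})\label{standard}\\
If $F$ is continuous and strongly monotone and the polyhedron $X$ is nonempty, then \eqref{vi} has exactly one solution, and this solution admits a multiplier satisfying \eqref{kkt}. The Euclidean projection $\Pi$ onto a nonempty closed convex set satisfies
\begin{equation}\label{firm}
(\Pi p-\Pi p')^\top(p-p')\ge\norm{\Pi p-\Pi p'}^2\quad\forall p,p' .
\end{equation}
\end{proposition}

Under Assumption \ref{a2}, $A$ is surjective. Hence $X$ is nonempty and the multiplier is unique.

\begin{theorem}(Unconstrained lower bound, \cite[Corollary 3]{drori})\label{dt}\\
Let $0<\mu<\ell$ and $R>0$. Consider the $\mu$-strongly convex functions on $\R^{2N+1}$ with $\ell$-Lipschitz gradient, and starting points with $\norm{x_0-x^*}\le R$. For every deterministic method that makes at most $N$ evaluations of $(f,\nabla f)$, the supremum of $\norm{\hat x-x^*}$ over this class is at least $(\mu/\ell)^{1/4}(1-\sqrt{\mu/\ell})^NR$.
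\end{theorem}

\end{document}
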